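# Gossiping with negative goals is undecidable for asynchronous autonomous agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the generalised gossip problem, agents pass on everything they know in pairwise calls, and the goals specify what each agent must and must not learn. For a central planner, deciding whether the goals can be attained is NP-complete. We study the same problem for autonomous agents, who choose their calls from their own knowledge, have no clock and cannot refuse a call. We prove that the existence of a successful protocol is undecidable. When the communication graph is part of the input, this holds for goals of epistemic depth 1, with either two-way or one-way calls. With two-way calls it also holds on complete graphs, for goals of depth at most 6. For two-way calls we further show that goals of depth 1 can require calling conditions whose epistemic depth has no computable bound.

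## 1 Introduction

Suppose that each of $n$ agents holds a secret, that some pairs of agents can call each other, and that in a call the two agents pool their knowledge. Some secrets have to reach certain agents, while others are confidential. Cooper, Herzig, Maffre, Maris and Régnier [8] proposed this as a basic domain for epistemic planning. They showed that plan existence is polynomial for positive goals and NP-complete once negative goals are allowed. Their plans are imposed by a central planner, and they ended by asking about autonomous agents.

Autonomy matters even with four agents. On the path $1,2,3,4$, require that 3 learn the secret of 1 and that 2 learn the secret of 4. Forbid 1 to learn the secret of 3, and 4 to learn the secret of 2. A planner schedules the two outer calls and then the middle one. Autonomous agents cannot do this, because whoever first makes the middle call has heard nothing from the other half of the path and may be too early.

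One might expect this difficulty to raise the complexity only moderately. There is one kind of action and it has no preconditions. Nothing fails and there is no input. The table of who knows which secret changes at most $n(n-1)$ times.

Our main result is that the problem becomes **undecidable**, even when every goal has the form "$i$ knows the secret of $j$" or its negation. We assume that the agents are asynchronous, that calls transmit all knowledge and that a call cannot be refused. The proof uses negative goals to force a race whose outcome no protocol can control. The race may cut off a conversation at any moment, so that two agents can agree only approximately on how long it lasted. Two such conversations supply the coordinates of a finite grid, which a protocol is forced to tile.

Section 2 gives the model and discusses earlier work. Section 3 encodes an undecidable filling problem by goals. Section 4 turns a filling into a protocol, and Section 5 proves the converse and the main theorem. Section 6 deals with complete graphs and with epistemic depth, and Section 7 with one-way calls. Section 8 concludes.

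## 2 Autonomous agents and the gossip problem

Epistemic planning with general action models is undecidable [5], even without postconditions and with preconditions of modal depth 1 [1]. Distributed strategy synthesis is undecidable for propositional action models [15] and for reactive systems [16]. For two processes under message loss, Bollig et al. [6] relate its decidability to consensus. Closest to our setting is Gimbert's theorem [11] that asynchronous games with causal memory are undecidable, which is also proved by colouring a finite grid. These reductions use an action model, automaton or temporal specification supplied with the input. In the gossip problem the dynamics is fixed, and the input is only a graph and a list of literals.

Knowledge-based gossip protocols were introduced in [4, 2], and verifying a given protocol in the language of [2] is decidable [3]. We combine the asynchronous scheduling of [2] with the calls and goals of [8].

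We borrow several ideas. The use of contractibility comes from the undecidability of fault-tolerant task solvability [10, 14]. The interrupted conversation is the coordinated attack problem [12, 13], with progress counted as in [18]. Our commutation arguments are in the style of [9]. Negative goals are already used to constrain the order of calls in [8].

**Fluents.** A fluent of depth $d$ is an expression $K_{i_1}\dots K_{i_d}s_j$. Initially the fluents $K_is_i$ are true. (In [8] so are all fluents ending in $K_js_j$, which makes no difference here.) The action $\mathrm{CALL}_{i,j}$ is available when $\{i,j\}$ is an edge of a graph $G$, and we say that $i$ *makes* it. If $K_if$ or $K_jf$ holds before the call, where $f$ is a secret or a fluent, then afterwards $K_{i_1}\dots K_{i_k}f$ holds for every nonempty sequence over $\{i,j\}$. True fluents remain true. A *goal* is a fluent or a negated fluent.

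A *chain* from $i$ to $j$ is a subsequence of the calls that traces a walk from $i$ to $j$. By removing loops we may take the walk to be a path. For $i\ne j$, $K_js_i$ holds exactly when there is such a chain (compare [7]).

**Protocols.** An agent's *view* is initially empty. After $\mathrm{CALL}_{i,j}$, the view of both participants consists of $i$, $j$ and their two previous views. A *protocol* tells each agent, as a function of her view, which calls she is *enabled* to make. Different agents may follow different rules. In a *fluent protocol of depth $d$*, each calling condition of $i$ is a Boolean combination of fluents $K_if$ of depth at most $d$. These fluents are determined by her view.

A *run* is a finite sequence of calls, each enabled when it is made. It is *terminal* if no call is enabled after it, and *good* if all goals hold after it. A protocol is

- *successful* if it permits no infinite sequence of calls and every terminal run is good;
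- *viable* if every run can be extended to a good run.

Successful protocols are viable. So are protocols whose terminal runs are good and which terminate under fair scheduling, since every run has a fair continuation.

We write Auto-gossip-neg($d$) for the following problem: given $G$ and a set of goals of depth at most $d$, is there a successful protocol? Without negative goals, a protocol exists whenever a plan does. In each connected component, the agents follow a fixed walk that tours the component $d+1$ times, with the agent just called making the next call.

A set of calls of a run is *closed* if, with each call, it contains every earlier call sharing an agent with it. An agent's *past* at a given moment is the smallest closed set containing her calls so far. An agent $i\neq j$ takes part in the past of $j$ exactly when $K_js_i$ holds. We constantly use two facts, both immediate by induction.

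1. A closed set, in its original order, is a run, and each of its calls takes place with the same views as before. Prefixes and unions of closed sets are closed.
2. A sequence of calls that can follow one run can follow any run giving its participants the same views. In particular, two continuations of a run with no agent in common can be executed one after the other.

## 3 Encoding a filling problem by goals

A *frame* is a finite graph $H$ with vertex sets $S_1^-,S_1^+,S_2^-,S_2^+$ such that $S_h^-\cap S_h^+=\emptyset$ for $h=1,2$. Two vertices are *compatible* if they are equal or adjacent. A *filling* is a map $\tau:\{0,\dots,L_1\}\times\{0,\dots,L_2\}\to V(H)$ such that the four corners of each unit square have pairwise compatible images and, for all $i,j$,
$$\tau(0,j)\in S_1^-,\quad \tau(L_1,j)\in S_1^+,\quad \tau(i,0)\in S_2^-,\quad \tau(i,L_2)\in S_2^+ .$$
By repeating the last row or column we may assume that $L_1=L_2=L\geq1$.

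**Lemma 1.** *From a Turing machine one can compute a frame that has a filling if and only if the machine halts.*

**Proof:** By the Novikov–Boone theorem [17, Chapter 12], one can compute a finite group presentation and a word that represents the identity exactly when the machine halts. Triangulate the presentation complex. Attach a triangulated annulus with one boundary along a closed path representing the word, and with a new 4-cycle as its other boundary. This cycle is null-homotopic exactly when the machine halts.

Let $\mathcal C$ be the barycentric subdivision of this two-dimensional simplicial complex, and let $H$ be its 1-skeleton. Every clique of $H$ is a simplex of $\mathcal C$. Let $S_1^-,S_2^-,S_1^+,S_2^+$ be the vertex sets of the four subdivided edges of the cycle, in cyclic order.

Given a filling, cut each unit square into two triangles and extend $\tau$ linearly. This maps a rectangle into $\mathcal C$, with each side going into the corresponding subdivided edge. Hence the cycle is null-homotopic.

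Conversely, a null-homotopy gives a continuous map $F:[0,1]^2\to\mathcal C$ sending the sides to these edges. Choose $L$ so that every barycentric coordinate of $F$ varies by less than $1/3$ on each square of side $1/L$. Let $\tau(i,j)$ be a vertex whose coordinate in $F(i/L,j/L)$ is at least $1/3$. The four vertices chosen on a small square all have positive coordinate at any one of its corners, so they lie in a simplex. The boundary conditions hold by the choice of $F$. ∎

We now build a gossip instance $I(H)$ from a frame, using two devices.

- A *channel* $p\Rightarrow q$ consists of a new agent $m$, called its *relay*, the edges $pm$ and $mq$, and the goals $K_ps_m$ and $\neg K_ps_q$. The first call between $m$ and $q$ is its *delivery*.
- To say that $p$ *supplies* $q$ means that we add a new agent $p'$, called a *depot*, the channels $p\Rightarrow p'\Rightarrow q$ and the goal $K_{p'}s_p$. The depot and the two relays form a *supply line* of $q$.

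The instance has two *axes*. Each axis has its own copy of the next two parts.

**The race.** For $j\in\mathbb Z/6\mathbb Z$ there are a *source* $w_j$, a *ring agent* $c_j$ and a *sink* $f_j$. The source $w_j$ supplies $c_j$ and $c_{j+2}$. The channels are
$$e_j:\ c_j\Rightarrow c_{j+1},\qquad c_{j+1}\Rightarrow f_j,\qquad c_{j+3}\Rightarrow f_j .$$
The goals are $K_{f_j}s_{w_j}$ for all $j$, and $\neg K_{c_{j+1}}s_{c_{j-1}}$ for even $j$. We write $w$ for $w_0$.

**The generals.** Two *generals* $A,B$ and a *messenger* $M$ form a triangle in $G$. A further source $r$ supplies $M$. There are agents $a,b$, sinks $f_A,f_B$ and channels
$$c_1\Rightarrow a\Rightarrow A\Rightarrow f_A,\qquad c_1\Rightarrow b\Rightarrow B\Rightarrow f_B,\qquad c_3\Rightarrow f_A,\qquad c_3\Rightarrow f_B .$$
The goals are $K_{f_A}s_w$, $K_{f_B}s_w$, $\neg K_Bs_a$ and $\neg K_As_b$.

The last part joins the axes. A superscript $h\in\{1,2\}$ indicates the axis.

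**The deciders.** There is one *judge* $J$. For each of the four pairs consisting of a general $X$ of axis 1 and a general $Y$ of axis 2, there is a *decider* $D$ with channels $X\Rightarrow D$ and $Y\Rightarrow D$. For each $u\in V(H)$ there is a *tile agent* $t_{D,u}$ adjacent to $D$ and $J$. She is supplied by $r^h$ if $u\in S_h^-$ and by $w^h$ if $u\in S_h^+$. The goals are:

- $D$ knows the secrets of $X,Y,r^1,w^1,r^2,w^2$;
- $K_Js_D$ and $\neg K_Ds_J$;
- $\neg K_{t_{D,u}}s_{t_{D',v}}$ whenever $u$ and $v$ are incompatible, or $D=D'$ and $u\ne v$.

All goals of $I(H)$ have depth 1.

## 4 A protocol from a filling

**Proposition 2.** *If the frame has a filling, then $I(H)$ has a successful fluent protocol.*

**Proof:** Let $\tau$ be a filling with $L_1=L_2=L$. On each axis put $X_k=A$ for odd $k$ and $X_k=B$ for even $k$, and define $\varphi_0=s_r$ and $\varphi_k=K_{X_k}\varphi_{k-1}$. Give each channel a *trigger* $\theta$.

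| channel | trigger |
|---|---|
| on a supply line from a source $p$ | $s_p$ |
| $e_j$, $j$ even | $s_{w_j}\wedge s_{w_{j-2}}$ |
| $e_j$, $j$ odd | $s_{w_j}\wedge s_{w_{j-2}}\wedge s_{c_{j-1}}$ |
| into $f_j$ | $s_{w_j}$ |
| into $a,b,A,B,f_A$ or $f_B$ | $s_w$ |
| into a decider | $s_w\vee\varphi_{2L}$ |

Expressions such as $K_pK_m\theta$ are read by distributing the prefix over $\wedge$ and $\vee$. The protocol has the following rules and no others.

1. On a channel $p\Rightarrow q$ with relay $m$, agent $p$ calls $m$ if $\neg K_ps_m\vee(K_p\theta\wedge\neg K_pK_m\theta)$.
2. The relay $m$ calls $q$ if $K_m\theta\wedge\neg K_ms_q$. On $e_j$ with $j$ even, she also requires $\neg K_ms_{c_{j-1}}$. We call this extra condition the *veto*.
3. For $1\le k\le 2L+1$, the messenger calls $X_k$ if $K_M\varphi_{k-1}\wedge\neg K_M\varphi_k\wedge\neg K_Ms_w$.
4. The *level* $\ell_h$ of a decider $D$ is the largest $k\in\{1,\dots,2L\}$ with $K_D\varphi_k^h$, or 0 if there is none. Once she knows the secrets of both her generals, she *chooses* $u=\tau(\lfloor \ell_1/2\rfloor,\lfloor \ell_2/2\rfloor)$ and calls $t_{D,u}$ if $\neg K_Ds_{t_{D,u}}$.
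5. A tile agent $t=t_{D,u}$ waits until she knows $s_D$ and all secrets supplied to her. She then calls $D$ if $\neg K_tK_Ds$ for some supplied secret $s$. Otherwise she calls $J$ if $\neg K_ts_J$.

Each call makes true one of the finitely many fluents in these rules that was false before, so the protocol terminates. Consider a terminal run.

*Channels.* Rule 1 establishes $K_ps_m$. The condition $K_m\theta$ first holds after a call with $p$, which we call the *loading* call. After it, $p$ and $m$ never talk again, so no chain passes through a channel backwards. The veto ensures $\neg K_{c_{j+1}}s_{c_{j-1}}$ for even $j$, so no chain goes round the ring. No other channel lies on a directed cycle, and hence all goals $\neg K_ps_q$ hold. Apart from vetoes, every channel whose tail learns the trigger is delivered. In particular all supplies arrive.

*The race.* For even $j$, the channel $e_{j+1}$ is delivered exactly when $e_j$ is. If $e_j$ is not delivered, then $e_{j+2}$ cannot be vetoed and is delivered. Thus, for every $j$, one of $e_j,e_{j+2}$ is delivered, and $f_j$ learns $s_{w_j}$.

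*The generals.* The messenger learns $s_a$ or $s_b$ only together with $s_w$, and then makes no further call. This gives $\neg K_Bs_a$ and $\neg K_As_b$. By induction, her $k$th call is to $X_k$. After it they both know $\varphi_0,\dots,\varphi_k$, while $\varphi_{k+1}$ is still false.

If $e_0$ is delivered, then $s_w$ reaches both generals, and through them $f_A$ and $f_B$. Otherwise $e_2$ is delivered, and these sinks obtain $s_w$ from $c_3$. In that case $M$ never learns $s_w$ and makes all $2L+1$ calls. In both cases all channels into the deciders are delivered.

*The deciders.* Let $N$ be the total number of calls made by the messenger of an axis, and let $N'=\min(N,2L)$. The level that a decider receives from a general is $\min(k,2L)$. Here $k$ is the index of the messenger's last call to that general before the loading call, or 0 if there is none. If $k<2L$, the general already knows $s_w$ at loading. The messenger's next call to her has index at most $k+2$ and, if it occurs, is the last. So $N\le k+2$, and all levels on this axis lie in $[N'-2,N']$. The four choices are therefore images of corners of one unit square, and are pairwise compatible.

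Only chosen tile agents talk to a decider or to $J$, and none of them talks to her decider after calling $J$. This gives the goals concerning $J$ and the tile agents. If $\ell_h>0$, then $D$ obtains $s_{r^h}$ from her general. Otherwise her choice lies in $S_h^-$ and she obtains it by rule 5. Likewise, she obtains $s_{w^h}$ from her general if $\ell_h<2L$, and by rule 5 otherwise. ∎

## 5 Undecidability of gossiping with negative goals

We now extract a filling from an arbitrary viable protocol for $I(H)$, which is fixed until Theorem 9. By viability, no run violates a negative goal. Hence no chain passes through a channel backwards, and no chain leads from $J$ to a decider.

**Lemma 3.** *Let $p\Rightarrow q$ be a channel with relay $m$. After its delivery, $p$ and $m$ never talk. If $q$ is not a sink, then every chain from $p$ to $q$ passes through $m$, and the delivery can only be made by $m$.*

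**Proof:** The first claim follows from the goal $\neg K_ps_q$.

For the second, note that a depot, $a$ or $b$ has just one incoming and one outgoing channel, and no other edges. This settles the channels incident with these agents. Apart from $e_j$, the channels into $c_{j+1}$ lie on supply lines, which $c_j$ cannot reach. Any other route from a general to her decider would pass through $J$.

Now suppose that $q$ makes the delivery. By the second claim she does not yet know $s_m$, so $m$ takes no part in her past. That past, followed by her call to $m$, is a run in which the first call of $m$ is with $q$. From then on $s_m$ travels only together with $s_q$. The goals $K_ps_m$ and $\neg K_ps_q$ can no longer both be attained, contradicting viability. ∎

In a good run, every channel leaving a source is delivered by its relay. The pasts of these relays just before delivery involve only sources and their relays. Let $\pi_0$ be the union of these pasts, followed by the deliveries. By Lemma 3, **no source takes part in any call after $\pi_0$**.

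We work on one axis for the moment. Say that $e_j$ has *fired* if $K_{c_{j+1}}s_{c_j}$ holds, and that it is *blocked* after a run if it has not fired and fires in no extension. A chain from $w_j$ to $f_j$ must pass through $e_j$ or $e_{j+2}$. So in every good run, for every $j$, one of these two fires. Similarly, $s_w$ reaches $c_1$ only through $e_0$, and reaches $c_3$ only through $e_2$.

**Lemma 4.** *Let $\pi$ be a run in which $c_0,c_2,c_4$ take no part, and let $j$ be even. Then $\pi$ has an extension after which $e_j$ is blocked.*

**Proof:** Consider an extension of $\pi$ in which some $e_k$ with $k$ odd has fired. Let $P_k$ be the past of its relay just before delivery. At that moment the relay knows $s_{c_k}$. A chain from $c_{k+1}$ or $c_{k+3}$ to $c_k$ would pass through $c_{k-2}$, violating $\neg K_{c_k}s_{c_{k-2}}$. So $P_k$ involves neither $c_{k+1}$ nor $c_{k+3}$, and it involves $c_{k-1}$ only if $e_{k-1}$ has fired.

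By Lemma 3, the delivery can follow the run $\pi\cup P_k$. It is then the first call of $c_{k+1}$, and it tells her $s_{c_k}$. The goal $\neg K_{c_{k+2}}s_{c_k}$ now blocks $e_{k+1}$.

We are therefore done if $e_{j-1}$ fires in some extension of $\pi$. Suppose it never does. Then $e_{j+1}$ and $e_{j+3}$ fire in every good extension. By the above, we can block $e_{j+2}$ and then continue to a good run. In this run, neither $P_{j+1}$ nor $P_{j+3}$ involves $c_{j+2}$ or $c_{j+4}$. Hence $\pi\cup P_{j+1}\cup P_{j+3}$ can be followed by both deliveries, which block both $e_{j+2}$ and $e_{j+4}$. The resulting run has no good extension, a contradiction. ∎

The *side* of a general consists of her and the relays of the four channels incident with her. The *field* consists of both sides, the messenger and the messenger's supply line. A *field call* is a call between two agents of the field. The deliveries of $a\Rightarrow A$ and $b\Rightarrow B$ are said to *stop* $A$ and $B$ respectively, and their relays are the *stop relays*.

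A general *reports* at the end of a run if the relays leading to her two deciders have not delivered and are both enabled to do so. The *report* consists of her name and the views of these two relays. It *lacks* a secret if neither relay knows that secret.

**Lemma 5.** *Let $\sigma$ extend $\pi_0$ and contain no delivery on a channel leaving a general, and let $\pi$ be a good extension of $\sigma$. Suppose that both generals are stopped in $\sigma$, or that neither is stopped in $\pi$. Then $\sigma$ followed by the later field calls of $\pi$ is a run, and both generals report at its end.*

**Proof:** After $\sigma$, the generals, the messenger and her supply line have only field calls. By Lemma 3, the field calls of a relay leaving a general precede her other calls. After $\sigma$, a stop relay has only field calls in the first case, and none in the second. The selected calls therefore form a closed set.

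For a general $X$ and one of her deciders $D$, the goal $K_Ds_X$ forces $X\Rightarrow D$ to be delivered in $\pi$. The relay makes this call, using the view she has after her last field call. ∎

**Lemma 6.** *There is a run $\beta$ extending $\pi_0$ with the following properties on each axis.*

*(i) After $\beta$ both stops are enabled, and the stop relays know $s_a$ and $s_b$ respectively. The calls of $\beta$ after $\pi_0$ involve only ring agents, their supply lines, the agents $a,b$ and relays of channels leaving these agents.*

*(ii) Some sequence $\gamma$ of field calls can follow $\beta$ and ends with a report lacking $s_w$.*

**Proof:** (i) Use Lemma 4 to block $e_2$ after $\pi_0$, and continue to a good run. The sink $f_A$ cannot obtain $s_w$ through $c_3$. Nor can she obtain it through $b$, because of $\neg K_As_b$. So $a\Rightarrow A$ is delivered by a relay who knows $s_a$. The same argument applies to $b\Rightarrow B$.

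Add to $\pi_0$ the pasts of the two stop relays just before delivery. Chains respect channels and the sources are silent, so the added calls involve only the listed agents. The calls added for the two axes have no agent in common. Executing both gives $\beta$.

(ii) Block $e_0$ after $\pi_0$, and continue to a good run $\pi$. We claim that neither general is stopped in $\pi$.

Suppose that $A$ is. The past of her stop relay just before delivery involves none of $c_0,c_2,c_4,w$, since a chain from any of them to $a$ passes through $e_0$. Take $\pi_0$ together with this past, followed by the stop. The channel $a\Rightarrow A$ has not carried $s_w$ and, by Lemma 3, never will. By Lemma 4 we can now block $e_2$. Then $f_A$ can never learn $s_w$, contradicting viability. The case of $B$ is symmetric.

Let $\gamma$ consist of the field calls of $\pi$ after $\pi_0$. By Lemma 5, $\pi_0\gamma$ is a run at whose end both generals report. The participants of $\gamma$ do not include the stop relays. None of them knows $s_w$ after $\pi_0$, and their views after $\beta$ are the same as after $\pi_0$. ∎

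A *campaign* is a sequence $\lambda$ of field calls of one axis such that $\beta\lambda$ is a run. Let $\Gamma$ be the graph whose vertices are the reports made at the ends of campaigns. A report of $A$ is adjacent to a report of $B$ if they are made at the end of the same campaign.

**Lemma 7.** *The graph $\Gamma$ contains a path from a report lacking $s_r$ to a report lacking $s_w$.*

**Proof:** After any campaign, a general who has not been stopped can be stopped at once. It follows that no campaign contains a call between $A$ and $B$: the callee could be stopped first, and the caller would then learn a forbidden secret.

A sequence of calls is *local* to a general if it stays within her side. Let $R(\lambda)$ be the set of reports that a general can reach from the campaign $\lambda$ by a possibly empty sequence local to her.

Given $\lambda$, stop the generals not yet stopped, extend to a good run and apply Lemma 5. For $X\in\{A,B\}$, let $\alpha_X$ consist of the calls after $\lambda$ in the final past of $X$. Then $\lambda\alpha_X$ is a campaign at whose end $X$ reports. Moreover:

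- $\alpha_A$ involves no agent of the side of $B$, since otherwise $A$ would learn $s_b$. The same holds with $A$ and $B$ exchanged.
- $\alpha_X$ is local to $X$ unless $X$ talks to $M$ after $\lambda$, and such a call comes after both stops. The generals cannot both do so, since the later one would learn a forbidden secret. So at least one of $\alpha_A,\alpha_B$ is local.

Thus $R(\lambda)$ is nonempty. It also lies in one component of $\Gamma$. Indeed, local sequences for different generals can be executed together, so their reports are adjacent. Every sequence local to $A$ can be executed together with $\alpha_B$, so all reports of $A$ in $R(\lambda)$ have a common neighbour. The same is true for $B$.

Next let $\lambda\xi$ be a campaign, where $\xi$ is one call. We claim that $R(\lambda)$ and $R(\lambda\xi)$ intersect. By symmetry, assume that $\xi$ does not involve $A$. Then it does not involve her side, and the two sets contain the same reports of $A$. Assume that they contain none.

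If $\xi$ does not involve $B$, the sets are equal. If $\xi$ is local to $B$, then $R(\lambda\xi)\subseteq R(\lambda)$. In the remaining case $\xi$ joins $B$ and $M$, and we obtain a contradiction by finding a report of $A$ in $R(\lambda)$.

- Suppose $B$ makes $\xi$. Then $\xi$ is still enabled after $\lambda\alpha_A$. If $\alpha_A$ were not local, $M$ would know $s_a$ by then and $\xi$ would pass it to $B$. So $\alpha_A$ is local.
- Suppose $M$ makes $\xi$. After $\lambda$, stop $B$ if necessary and then execute $\xi$. Now $M$ knows $s_b$, so the sequence $\alpha_A$ constructed for this longer campaign is local. It has no agent in common with the added calls, so it can also follow $\lambda$.

This proves the claim. By induction, all the sets $R(\lambda)$ lie in one component. Reports reached locally from the empty campaign lack $s_r$, and $R(\gamma)$ contains a report lacking $s_w$. ∎

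**Proposition 8.** *If $I(H)$ has a viable protocol, then the frame has a filling.*

**Proof:** The *office* of a decider consists of her, the relays of her two incoming channels, her tile agents and their supply lines. The four offices are disjoint.

Let $x$ and $y$ be reports on axes 1 and 2, made at the ends of campaigns $\lambda^1$ and $\lambda^2$. Let $D$ be the decider of the two generals concerned. After the run $\beta\lambda^1\lambda^2$, execute the two deliveries to $D$ and continue to a good run. Let $\delta(x,y)$ consist of the calls after $\beta\lambda^1\lambda^2$ in the final past of $D$. We fix one such sequence for each pair $(x,y)$.

The sequence $\delta(x,y)$ stays within the office of $D$. Indeed, the office has edges only to sources, which are silent, to the two generals, whose channels have been delivered, and to $J$, whose secret $D$ never learns. The views of the office agents before $\delta(x,y)$ are determined by $\pi_0$, $x$ and $y$. Hence $\delta(x,y)$ can follow *any* pair of campaigns ending with the reports $x$ and $y$.

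The decider talks to at least one tile agent, because of $K_Js_D$. She talks to at most one, since a second would learn the secret of the first. Let this agent be $t_{D,u}$, and put $u(x,y)=u$.

Suppose that $x$ lacks $s_{r^1}$. Before $\delta(x,y)$, the only office agents who know this secret lie on supply lines from $r^1$. Since $D$ learns it during $\delta(x,y)$, her tile agent is supplied by $r^1$, and so $u(x,y)\in S_1^-$. Likewise $u(x,y)\in S_1^+$ if $x$ lacks $s_{w^1}$. The corresponding statements hold for $y$.

Now let $xx'$ and $yy'$ be edges of the graphs $\Gamma$ of the two axes. After $\beta$, execute two campaigns witnessing these edges, and then
$$\delta(x,y),\quad\delta(x',y),\quad\delta(x,y'),\quad\delta(x',y').$$
This is possible because the four sequences lie in different offices. Continue to a good run. The goals $K_Js_D$ force all four selected tile agents to talk to $J$. Of any two of them, the one who does so later learns the secret of the other. So the four values of $u$ are pairwise compatible.

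Take paths $x_0,\dots,x_{L_1}$ and $y_0,\dots,y_{L_2}$ from Lemma 7. Then $\tau(i,j)=u(x_i,y_j)$ is a filling. ∎

**Theorem 9.** *From a Turing machine one can compute an instance with two-way calls and goals of depth 1 such that:*

- *if the machine halts, the instance has a successful fluent protocol;*
- *otherwise it has no viable protocol.*

*In particular, Auto-gossip-neg(1) is undecidable. It is complete for the recursively enumerable (r.e.) sets.*

**Proof:** The reduction is given by Lemma 1 and Propositions 2 and 8. By König's lemma, a successful protocol has finitely many runs. It can therefore be replaced by a finite table of views and enabled calls. Such tables can be enumerated and checked, so the problem is r.e. ∎

The gap between the two cases makes the result robust. The problem remains undecidable if we ask only for fair termination or for viability, and also if we allow only fluent protocols.

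## 6 Complete graphs and epistemic depth

Deeper goals can replace the restriction on who may call whom.

**Theorem 10.** *Auto-gossip-neg(6) is r.e.-complete on complete graphs.*

**Proof:** For each non-adjacent pair $i,j$ of $I(H)$, add the edge $ij$ and the goal
$$\neg K_iK_jK_iK_jK_iK_js_i ,$$
naming the pair so that $i$ is a relay if either of them is. A call between $i$ and $j$ violates this goal. So a viable protocol for the new instance uses only old edges and is viable for $I(H)$.

It remains to check that the protocol of Proposition 2 satisfies the new goals. A violation needs three successive round trips from $i$ to $j$ and back. Since $i$ and $j$ never talk, this takes four distinct calls of $i$, whereas a relay has at most three.

If neither agent is a relay, even one round trip is impossible. Chains respect channels and do not go round the ring, and the generals and messenger of an axis are pairwise adjacent. So $i$ and $j$ would both be among the deciders, the tile agents and the judge. The edges used among these agents form four paths $J,t,D$. A round trip between non-adjacent agents would make some tile agent talk to $D$ or $J$ after her call with $J$, which never happens. ∎

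A solvable instance of depth 1 has a central plan with at most $n(n-1)$ calls, since calls in which nobody learns a secret can be deleted. Autonomous agents have no comparable bound, either on their calls or on the depth of their reasoning.

**Theorem 11.** *For every computable function $g$, there is an instance with some number $n$ of agents, two-way calls and goals of depth 1, which has a successful fluent protocol, but for which*

- *every successful protocol has a run of more than $g(n)$ calls, and*
- *no fluent protocol of depth at most $g(n)$ is viable.*

**Proof:** A finite search decides whether some successful protocol has all its runs of length at most $g(n)$. It is also decidable whether some fluent protocol of depth at most $g(n)$ is viable. Up to equivalence there are finitely many such protocols, and each is a finite-state system, because the effect of a call on the fluents up to a given depth depends only on those fluents. If one of the two searches succeeded on every positive instance in Theorem 9, the halting problem would be decidable. ∎

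## 7 One-way communications

Now let $G$ be directed. In a call along $i\to j$, agent $j$ appends the name and view of $i$ to her own view, while $i$ records only that she has called $j$. Chains follow arcs. A set of calls is now *closed* if, with each call, it contains all earlier calls involving its caller. Again a closed set is a run in which every call is made from the same view as before.

**Theorem 12.** *With one-way calls, goals of depth 1 and the digraph part of the input, the existence of a successful protocol is r.e.-complete.*

**Proof:** Membership is as in Theorem 9. For hardness we modify $I(H)$.

Replace each supply and each remaining channel by a single arc, dropping their relays, depots and goals. Replace $M$ and the triangle by the arcs $r\to A$, $A\to B$ and $B\to A$. Keep the goals listed for the race and the generals. Delete the judge and the goals listed for the deciders, and connect each decider by arcs $D\to t_{D,u}\to o_D$ to a new agent $o_D$. The *choice* of $D$ is the $u$ for which $t_{D,u}$ makes the first call to $o_D$.

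A *checker* is specified by a set $\mathcal D$ of deciders, a set $Z$ of secrets and a family of maps $\kappa:\mathcal D\to V(H)$. It has its own new agents $J,g_\kappa,F$ and arcs $o_D\to J\to g_\kappa\to F$ for $D\in\mathcal D$. Its goals are $K_Fz$ for $z\in Z$, and $\neg K_{g_\kappa}s_{t_{D,u}}$ for $D\in\mathcal D$ and $u\neq\kappa(D)$. In a good run, $J$ must call some $g_\kappa$ while knowing all of $Z$. At that moment, every tile secret she knows agrees with $\kappa$. We add five checkers.

- One covers all four deciders, with $Z$ the set of their secrets, and allows the maps with pairwise compatible values. It forces the four choices to exist and to be pairwise compatible.
- For each $D$, one has $\mathcal D=\{D\}$ and $Z=\{s_{r^1},s_{w^1},s_{r^2},s_{w^2}\}$, and allows all maps. It forces the chosen tile agent of $D$ to learn all of $Z$.

*From a filling to a protocol.* Each arc other than those between $A$ and $B$ is used at most once. An arc replacing a supply or channel, unless it enters a decider, is used when its tail knows the trigger. For even $j$, the agent $c_j$ does not call $c_{j+1}$ if she knows $s_{c_{j-1}}$.

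On learning $s_r$, general $A$ sends message 1 to $B$, and the recipient of message $k\le2L$ answers with message $k+1$. A general who knows $s_w$ sends no such messages. She calls her deciders once she knows $s_w$ or has received a message numbered at least $2L$. The level conveyed is the number of the last message she received, capped at $2L$, or 0 if there is none. A general conveying a level $k<2L$ sends no message beyond $k+1$, so at most $k+2$ messages are sent in all. Levels thus differ by at most 2.

Each decider chooses as in rule 4 and calls that tile agent. The tile agent calls $o_D$ after hearing from $D$ and her suppliers, and $o_D$ then calls both her checkers. Once $J$ knows $Z$, she calls the $g_\kappa$ given by the choices, who calls $F$. All goals follow as in Proposition 2.

*From a protocol to a filling.* Fix a successful protocol. An agent is *idle* if she has no enabled call. Let $\pi_0$ be a run in which only the sources make calls, until all are idle. They have no incoming arcs and so remain idle. All runs below extend $\pi_0$.

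Lemma 4 remains true for runs in which $c_0,c_2,c_4$ have *made* no call. In its proof, take $P_k$ to be the smallest closed set containing the first call along $e_k$, and read "involves" as "contains a call made by". The deliveries are then already included.

The *output* of a general is the pair of sequences of views she has sent to her two deciders. A *report* is now her output in some terminal run. Join a report of $A$ to a report of $B$ if they are simultaneously the outputs in a run in which, after $\pi_0$, only agents of their axis have made calls. We prove the analogue of Lemma 7.

After $\pi_0$, let $c_1$ call until idle, giving a run $\pi_1$. Then let $a,b,A,B$ call until all are idle, giving $\pi_1\gamma$. We can now block $e_0$, and in such an extension none of these five agents ever calls again. So the output $x^*$ of $A$ in $\pi_1\gamma$ is a report, and it lacks $s_w$.

Next, block $e_2$ after $\pi_1$ and extend to a terminal run. Let $\eta$ consist of the calls made by the ring agents of this axis after $\pi_1$. For every prefix $\lambda$ of $\gamma$, the sequence $\pi_1\lambda\eta$ is a run, after which the ring is idle for ever and $e_2$ has not fired.

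Continue by letting $a$ and $b$ call until idle. They will never hear anything more, so the goals on $f_A$ and $f_B$ imply that both have called their generals by now. The generals can therefore no longer call each other. Let them call until idle. Their outputs $x(\lambda)$ and $y(\lambda)$ are then adjacent reports. Write $\alpha_A(\lambda)$ for the calls made by $a$ and $A$ after $\pi_1\lambda\eta$, and define $\alpha_B(\lambda)$ likewise. Either sequence can be executed without the other.

Let $\lambda\xi$ be the next prefix of $\gamma$, and assume by symmetry that $a$ or $A$ makes $\xi$. Then the following is a run:
$$\begin{cases}\pi_1\,\lambda\,\xi\,\eta\;\alpha_A(\lambda\xi)\,\alpha_B(\lambda)&\text{if $\xi$ is not a call to $B$},\\[2pt]
\pi_1\,\lambda\,\eta\;\alpha_B(\lambda)\;\xi\;\alpha_A(\lambda\xi)&\text{if $\xi$ is a call to $B$}.\end{cases}$$
In the first case, $\xi$ does not change the views of $b$ and $B$. In the second, $\eta\,\alpha_B(\lambda)$ does not change the view of $A$, and she learns nothing from making $\xi$. Either way, $x(\lambda\xi)$ is adjacent to $y(\lambda)$.

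The run $\pi_1\gamma\eta\,\alpha_B(\gamma)$ shows that $x^*$ is adjacent to $y(\gamma)$. For empty $\lambda$, the report $y(\lambda)$ lacks $s_r$, since $B$ never hears from $A$. This gives the required path.

Finally, take reports $x,y$ on the two axes, with decider $D$. After $\pi_0$, execute the calls made by axis 1 in a terminal run with output $x$, and then do the same for axis 2 and $y$. Both axes are now idle for ever. Let $\delta(x,y)$ be a maximal sequence of calls made by $D$ and her tile agents. Nobody calls $o_D$ or these tile agents afterwards. So $\delta(x,y)$ fixes a choice $u(x,y)$, whose tile agent already knows all four source secrets. Any of these that $x$ and $y$ lack must have been supplied to her, which gives the boundary conditions.

For edges $xx'$ and $yy'$, execute the witnessing calls of axis 1 and then those of axis 2. Each decider has the same view as in the definition of her sequence $\delta$, so all four sequences can follow. The first checker makes the four choices compatible. As in Proposition 8, the two paths yield a filling. ∎

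## 8 Discussion and conclusion

The table compares the existence problems when the graph is part of the input. It applies to both two-way and one-way calls.

| goals | central planner [8] | asynchronous autonomous agents |
|---|---|---|
| positive | polynomial | polynomial |
| positive and negative, depth 1 | NP-complete | r.e.-complete (Theorems 9 and 12) |

For positive goals with one-way calls, it suffices to forward one message along a suitable walk for each goal. Agents with a common clock can execute any central plan by making their calls at the appointed times. The undecidability therefore comes from combining confidentiality with uncertainty about the order of calls. In this model, no restriction on preconditions or on the depth of goals can restore decidability, since our instances have no preconditions and goals of depth 1.

Several questions remain. We do not know whether the two-way problem is decidable on complete graphs with goals of depth 1. Our reductions use an unbounded number of agents and negative goals, and it would be interesting to bound either. Finally, our protocols pass on knowledge about knowledge. The results do not cover the language of [2], in which calls transmit only secrets and calling conditions are modal formulas about them.
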